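# PREDICTING REWARD HACKING UNDER MUON CAN REQUIRE EXPONENTIALLY LARGE GRADIENT SUMMARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning from verifiable rewards (RLVR) can end in reward hacking when the verifier makes mistakes. A recent method predicts this from the base policy's tangent kernel, a summary of its gradients that is computed once and reused for every candidate verifier. The method assumes SGD, and we ask how far it can be extended. For log-linear policies with bounded features on $N$ completions, Adam still admits a summary of size polynomial in $N$, the horizon and the inverse simulation tolerance. However, we prove that idealized Muon does not. We construct single-prompt policies that share one tangent kernel, in which any prescribed subset of $2^{N-3}$ verifiers drives accuracy to 0 and the rest drive it to 1. With exponentially many parameters, a polynomial horizon and an inverse-polynomial tolerance, the optimal worst-case summary therefore has $\Theta(2^N)$ bits, as many as a table of all answers. A second construction has $d$ parameters, at least ten prompts and $\Theta(\log d)$ completions per prompt. It forces $d^{1-\varepsilon}$ bits per completion, at polylogarithmic horizon and inverse tolerance.

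## 1 INTRODUCTION

A policy trained against an imperfect verifier may learn the verifier's mistakes instead of the task. Steinbrecher et al. (2026) prove that the confusion matrix cannot reveal whether this will happen, and they turn to the policy's gradients. They sample a bank of completions, compress the gradients into an approximate tangent kernel, and simulate a log-linear policy on the bank. The method is economical because its summary is small and does not depend on the verifier. Once the summary is built, the gradients can be discarded.

Their simulation is derived for SGD, and they name other optimizers as a case they do not cover. Adam (Kingma & Ba, 2015) and Muon (Jordan et al., 2024) transform gradients nonlinearly, so one expects the kernel itself to need replacing. The question is whether *any* small, reusable summary can replace it.

We answer this inside the log-linear model, where the bank contains every completion and the features never drift. Building and using the summary may take unlimited time. Our contributions are as follows:

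1. Under Muon with exact or sufficiently accurate orthogonalization, reward hacking can be an **arbitrary Boolean function** of the verifier's labels on all but three completions (Proposition 1). This holds for every step size and for fully expressive single-prompt policies with a common tangent kernel. The construction uses $2^{O(N\log N)}$ parameters. It shows that $\Theta(2^N)$ bits are optimal at a polynomial horizon and inverse-polynomial tolerance (Corollary 1).
2. With exact orthogonalization, $d$ parameters, at least ten prompts and $\Theta(\log d)$ completions per prompt, a summary needs $Nd^{1-\varepsilon}$ bits in the worst case (Proposition 2). Polylogarithmic horizon and inverse tolerance suffice. The uncompressed gradients consist of $Nd$ numbers.
3. For the same prediction task, SGD and Adam admit polynomial-size summaries with no dependence on $d$ (Proposition 3). Nonlinearity of the optimizer alone therefore does not explain the lower bounds.

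## 2 Related Work

**Predicting the effect of verifier errors.** Rad et al. (2026) relate learning under random errors to Youden's index, and Shang et al. (2026) classify reward errors for log-linear policies. Closest to us, Steinbrecher et al. (2026) exhibit two verifiers with equal confusion matrices and opposite outcomes. We borrow their mechanism of a self-reinforcing race between a true and a false positive. Their result excludes one family of statistics under SGD. Ours excludes every small verifier-independent summary under Muon.

**Kernels beyond SGD.** The tangent kernel describes linearized gradient descent (Jacot et al., 2018). Malladi et al. (2023) introduce sign-based kernels to model Adam, and Yang & Littwin (2023) replace the kernel by a nonlinear operator for entrywise optimizers at infinite width. We bound the number of bits that such a replacement needs.

**Dimension reduction.** SGD, sign descent and Muon follow gradients of the Euclidean, $\ell_1$ and nuclear norms of the loss gradient, up to scaling and momentum (see Bernstein & Newhouse, 2024). The first two norms admit dimension reduction (Johnson & Lindenstrauss, 1984; Talagrand, 1990), and Li et al. (2019) study the bit complexity of summarizing their subspaces. For the nuclear norm, Naor et al. (2017) and Regev & Vidick (2019) prove lower bounds on embedding dimension, the latter exponential. Yang (2026) treats linear sketches. These nuclear-norm results restrict the form of the compression. For example, the hard matrices of Regev and Vidick are explicit and so have a short description. Our bounds apply to arbitrary encodings.

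**Techniques.** Our first construction evaluates a polynomial by interpolation along a line (Beaver & Feigenbaum, 1990), using a register whose initial content is arbitrary. This idea comes from catalytic computation (Potechin, 2017; Cook & Mertz, 2024). The second combines a standard commutator identity for differential operators with the usual linearization of matrix polynomials by Schur complements.

## 3 Problem Setup

There are $M$ completions for each prompt in a finite set $Q$, and $N=M|Q|$ in total. The parameter is a matrix $W\in\mathbb R^{n\times n}$, with $d=n^2$ entries, and

$$\pi_W(c\mid q)\propto\exp\langle\Phi(c,q),W\rangle,\qquad W_0=0.$$

This is the bank policy of Steinbrecher et al. (2026) with a matrix-shaped parameter. It is *fully expressive* if it realizes every full-support policy. Its tangent kernel is the Gram matrix of the gradients $\nabla_W\log\pi_W(c\mid q)$ at $W=0$.

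We write $\|\cdot\|$ for the operator norm and $|\cdot|_1$ for the sum of absolute entries. Features are *bounded* if $|\Phi(c,q)|_1\le1$, which also bounds their Frobenius and nuclear norms by 1.

A verifier $r$ and an oracle $r^\star$ assign binary labels to the $N$ completions. For a policy $p$, let $V_p(q)=\mathbb E_p[r\mid q]$ and

$$g_p(c,q)=\frac{p(c\mid q)\,(r(c,q)-V_p(q))}{|Q|},\qquad G(p)=\sum_{c,q}g_p(c,q)\,\Phi(c,q).\tag{1}$$

Then $\|g_p\|_1\le1$, and $G(\pi_W)$ is the exact policy gradient.

**Optimizers.** Given gradients $G_0,G_1,\dots$, each optimizer sets $W_{t+1}=W_t+\eta D_t$.

- SGD uses $D_t=G_t$.
- Adam uses $D_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon_A)$ entrywise. Here $\hat m_t,\hat v_t$ are the bias-corrected moving averages of the gradient and its square, with $\beta_1^2<\beta_2<1$ and $\epsilon_A>0$.
- Muon uses $D_t=\operatorname{polar}(B_t)$, where $B_t=\sum_{s\le t}\beta^{t-s}G_s$. The map $\operatorname{polar}$ replaces every nonzero singular value by 1.

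Let $V_t$ and $U_t$ be the expectations of $r$ and $r^\star$ under $\pi_{W_t}$, with a uniform prompt. The *horizon* of $T$ steps is $\tau=\eta T$.

**Inexact runs.** A lower bound should survive small errors in the rollouts. We call a trajectory a *$\delta$-run* if $G_t=G(p_t)$ for some policies $p_t$ with

$$\|p_t(\cdot\mid q)-\pi_{W_t}(\cdot\mid q)\|_1\le\delta\quad\text{for all }t,q.$$

Exact training is a $\delta$-run for every $\delta\ge0$. The group-mean-baseline gradient of Dr. GRPO (Liu et al., 2025) is, up to a constant, $G(p_t)$ for the empirical distribution $p_t$. If every step draws $O(\delta^{-2}(M+\log(|Q|T)))$ completions for each prompt, its first $T$ steps thus form a $\delta$-run with probability at least 0.99.

**Reusable summaries.** Fix $Q,M,n,\eta,T,\delta$ and the optimizer. A *summary of size $S$* encodes the features and oracle in $S$ bits. A decoder receives these bits and a verifier, and outputs $\widehat U$. The output is *correct* if

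$$|\widehat U-U_T|\le1/4\quad\text{for at least one }\delta\text{-run}.$$

The encoder and decoder may share randomness. We require correctness with probability at least $2/3$ for every choice of bounded features, oracle and verifier.

## 4 Limits of reusable summaries

### 4.1 Provable incompressibility for log-linear policies

Let $m=M-3$ and name the completions $a,b,o,1,\dots,m$. For $x\in\{0,1\}^m$, the verifier $r_x$ accepts $a$ and $b$, rejects $o$, and gives completion $i$ the label $x_i$. Fix any oracle with $r^\star(a)=1$ and $r^\star(b)=0$. Thus $a$ is always a true positive and $b$ is always a false positive.

**Proposition 1.** *Let $|Q|=1$ and $M\ge4$. For every $f:\{0,1\}^m\to\{0,1\}$ there is a fully expressive log-linear policy class with bounded features and $n=2^{O(M\log M)}$ such that the following holds. For every $x$, $\eta>0$, $\beta\in(0,1)$ and $\delta\le(10M)^{-5}$, every $\delta$-run of Muon on $r_x$ satisfies*

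$$\max\{1-V_t,\ |U_t-f(x)|\}\le M\exp\!\Big(-\frac{\eta t}{24M^2}\Big)\quad\text{for all }t.$$

*Neither $n$ nor the tangent kernel depends on $f$. The conclusion also holds if the polar factor is replaced by at least $CM\log M$ cubic Newton–Schulz iterations, for an absolute constant $C$.*

The proof is in Appendix A. Because the kernel is shared, exact SGD on a given verifier produces the same sequence of policies for every $f$. Muon can produce any pattern of outcomes.

Accurate verifiers are no exception. Suppose that half of the completions $1,\dots,m$ are correct, and consider the verifiers that mislabel one percent of each half. These $2^{\Omega(M)}$ verifiers share a confusion matrix, and any subset of them can be exactly the subset that is hacked.

**Corollary 1.** *For $Q,M,n,\beta,\delta$ as in Proposition 1 and $\tau\ge24M^2\ln(5M)$, the smallest summary for Muon has between $2^{M-7}$ and $2^M$ bits.*

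*Proof.* For the upper bound, record for each verifier whether the exact run has $U_T\ge1/2$, and output $3/4$ or $1/4$ accordingly.

For the lower bound, $|U_T-f(x)|\le1/5$ on every $\delta$-run, so rounding a correct output gives $f(x)$. We apply the standard index argument. Suppose each of $k$ independent uniform bits $f_i$ can be recovered with probability $2/3$ from an $S$-bit message $Y$. Conditioning on the shared randomness, independence and Fano's inequality give

$$S\ge\sum_i I(f_i;Y)\ge(1-h_2(1/3))\,k\ge k/13,\tag{2}$$

where $h_2$ is binary entropy. Take $f$ uniformly random and $k=2^{M-3}$. □

The next result accounts for the number of parameters.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently large $d=n^2$. Let $M=\lfloor\log_2d/(1+\varepsilon)\rfloor+3$, $|Q|\ge10$, $\beta\in[0,1)$, $\delta\le M^{-C}$ and $\tau\ge M^C$. Then every summary for Muon with the exact polar factor has at least $Nd^{1-\varepsilon}$ bits.*

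The proof is in Appendix B. The hard instances can be written down exactly in $Nd\operatorname{polylog}(d)$ bits, so no summary lowers the exponent of $d$ on them.

### 4.2 Proof intuition

Give $a$ and $b$ features close to positive and negative multiples of the identity. Their log-odds then move with $\operatorname{tr}D_t$. For symmetric $B$,

$$\operatorname{tr}\operatorname{polar}(B)=\operatorname{sig}(B),$$

the number of positive eigenvalues minus the number of negative ones. The remaining features can be chosen so that the initial gradient is proportional to any affine family

$$H(x)=H_0+\sum_{i=1}^m x_iH_i.$$

We therefore want $\operatorname{sig}H(x)$ to have an arbitrary prescribed sign at each $x$, and magnitude at least $n/\operatorname{poly}(m)$.

For Proposition 1, $H(x)$ is the signed adjacency matrix of a union of odd cycles. Each cycle is one execution of a short reversible program that reads $x$ and emits signs. Interpolation makes the product of these signs encode $f(x)$, whatever the register initially contains. Every cycle then tilts the signature in the same direction. Once $a$ or $b$ is ahead, it adds a multiple of the identity to the gradient, which preserves its lead.

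These matrices are sparse, so they cannot hold nearly $n^2$ bits. For Proposition 2, we store $f$ in a polynomial in $2k$ variables and substitute $k$ multiplication operators and $k$ derivatives for those variables. The resulting matrix acts on polynomials in only $k$ variables. Its side length is thus roughly the square root of the number of stored bits. Repeated commutators recover the stored value as a multiple of the identity.

## 5 SMALL SUMMARIES FOR SGD AND ADAM

**Proposition 3.** *Let $\tau\ge1$ and $\delta\in(0,1/2]$. For bounded features there are summaries, correct for all verifiers simultaneously, of size*

$$\widetilde O\big(N\min\{N,\tau^2/\delta^2\}\big)\ \text{ for SGD},\qquad \widetilde O\big(N^3T\tau^2/\delta^2\big)\ \text{ for Adam}.$$

*Here $\widetilde O$ hides logarithms of $N,T,\tau,1/\delta,1/\epsilon_A$ and constants depending on $\beta_1,\beta_2$. Neither bound depends on $d$.*

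The proof is in Appendix C. The SGD bound is a routine analysis of the kernel method, included for comparison. For Adam, a logit is a sum of contributions from individual coordinates, so a weighted sample of coordinates suffices.

To compare the optimizers, take Proposition 2 with $|Q|=10$, $\eta=1$, $T=\lceil M^C\rceil$ and $\delta=M^{-C}$. On the same class of policies, $\operatorname{polylog}(d)$ bits suffice for SGD and Adam, while Muon needs $d^{1-\varepsilon}$.

## 6 Discussion

### 6.1 Limitations and future work

The lower bounds are asymptotic and worst-case. They use high-rank features and do not show that the gradients of existing language models are incompressible. They concern storage chosen before the verifier is known, and they do not restrict methods that revisit the gradients for each verifier.

Both constructions tolerate errors that are inverse polynomial in $M$. We do not treat constant tolerance or a fixed number of Newton–Schulz iterations. Proposition 2 uses exact orthogonalization of matrices that may be badly conditioned, and its policies are not claimed to be fully expressive. We have not optimized the exponents for Adam.

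### 6.2 Conclusion

Whether gradients can be summarized once and reused across verifiers depends on the optimizer. In the log-linear model, the approach extends from SGD to Adam at polynomial cost. A comparable guarantee for idealized Muon requires further assumptions on the gradients, even with a complete bank and no feature drift.

## A Full proof of Proposition 1

**Preliminaries.** We use two elementary bounds. First,

$$\|\operatorname{softmax}(z)-\operatorname{softmax}(z')\|_1\le\|z-z'\|_\infty.\tag{3}$$

Indeed, the derivative of softmax in direction $v$ has $\ell_1$ norm $\mathbb E|v-\mathbb Ev|\le(\mathbb Ev^2)^{1/2}\le\|v\|_\infty$. Second, if $\|X_c\|\le\rho$ for all $c$, expanding $\mathbb E[rX]-\mathbb E[r]\mathbb E[X]$ gives

$$\|\operatorname{Cov}_p(r,X)-\operatorname{Cov}_{p'}(r,X)\|\le3\rho\|p-p'\|_1.\tag{4}$$

For one prompt, $G(p)=\operatorname{Cov}_p(r,\Phi)$. Throughout, let $\sigma(x)=2f(x)-1$.

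**A reversible program.** Let $\mathbb F$ be a field of characteristic 2 with $m+1<|\mathbb F|\le2(m+1)$. Choose distinct nonzero $\omega_0,\dots,\omega_m\in\mathbb F$ and an additive character $\chi:\mathbb F\to\{\pm1\}$ with $\chi(1)=-1$. Let $P$ be the multilinear polynomial that equals $1-f$ on $\{0,1\}^m$.

The restriction of $P$ to a line has degree at most $m$. Lagrange interpolation at zero therefore gives constants $\mu_j$ with $\sum_j\mu_jP(x+\omega_jy)=P(x)$ for all $x,y\in\mathbb F^m$. For Boolean $x$, it follows that

$$\prod_{j=0}^m\chi\big(\mu_jP(x+\omega_jy)\big)=\sigma(x)\quad\text{for every }y\in\mathbb F^m.\tag{5}$$

Our program has a register in $\mathbb F^m$. For $j=0,\dots,m$, it does the following:

1. Multiply the register by $\omega_j$.
2. Add $x_ie_i$ for $i=1,\dots,m$, using one step for each $i$.
3. Emit the sign $\chi(\mu_jP(\text{register}))$, leaving the register unchanged.
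4. Repeat the $m$ additions, which undoes them.
5. Multiply the register by $\omega_j^{-1}$.

This takes $(m+1)(2m+3)<2M^2$ steps. Append idle steps to reach a length $L\equiv1\pmod4$ with $2M^2\le L\le3M^2$. Every step permutes $\mathbb F^m$, and their composition is the identity. By (5), the emitted signs always multiply to $\sigma(x)$.

**The matrices.** Take the vertex set $\mathbb Z_L\times\mathbb F^m$, so that $n=L|\mathbb F|^m=2^{O(M\log M)}$. If step $\ell$ sends $y$ to $y'$, join $(\ell,y)$ to $(\ell+1,y')$. The edge's weight is the emitted sign, or 1 if there is none. Let $H(x)$ be the symmetric weighted adjacency matrix. The graph consists of $n/L$ disjoint cycles of length $L$, each with sign product $\sigma(x)$.

Each step reads at most one bit. Hence $H(x)=H_0+\sum_ix_iH_i$, where $H_0=H(0)$ and $H_i=H(e_i)-H(0)$. Absolute row sums equal 2 in $H(x)$ and are at most 4 in $H_i$.

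For $i\ge1$, the matrix $H_i$ is nonzero and is supported on the steps that read $x_i$. Only $H_0$ is nonzero on idle steps, and all these matrices have zero diagonal. Thus $I,H_0,\dots,H_m$ are linearly independent. The function $f$ affects only the signs on emitting steps, where again only $H_0$ is nonzero. The Gram matrix of $I,H_0,\dots,H_m$ is therefore independent of $f$.

**The spectrum.** Since $L$ is odd, every cycle of $\sigma(x)H(x)$ has sign product 1. Conjugation by a diagonal sign matrix turns it into an unsigned cycle, with eigenvalues $2\cos(2\pi j/L)$ for $|j|\le(L-1)/2$. The positive ones are those with $|j|\le(L-1)/4$. The smallest of them is $2\sin(\pi/(2L))\ge2/L$. Consequently,

$$\sigma(x)H(x)\text{ has }\tfrac{L+1}{2L}\,n\text{ eigenvalues that are at least }2/L.\tag{6}$$

**The policy.** Define

$$E_a=E_b=H_0/2,\qquad E_i=H_i,\qquad E_o=-(H_0+H_1+\dots+H_m).\tag{7}$$

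Then $\sum_cE_c=0$ and $\sum_cr_x(c)E_c=H(x)$. Since $E_o=-H(1,\dots,1)$, every $E_c$ satisfies $\|E_c\|\le4$ and $|E_c|_1\le4n$. Let $s_a=1$, $s_b=-1$ and $s_c=0$ otherwise, and set

$$\Phi(c)=\frac{s_cI+\kappa E_c}{2n},\qquad\kappa=\frac1{750L}.$$

These features are bounded, sum to zero, and span a space of dimension $m+2=M-1$. Every zero-sum logit vector is thus attained, so the class is fully expressive. The tangent kernel is the Gram matrix of the features, which does not depend on $f$.

**A cone of gradients.** Fix $x$ and write $\sigma=\sigma(x)$. Consider the convex cone

$$\mathcal K=\{\alpha I+\gamma\sigma H(x)+E:\ \alpha,\gamma\ge0,\ E=E^\top,\ \|E\|\le\alpha/2+\gamma/L\}.$$

Suppose $B\in\mathcal K$ has a representation with $\gamma>0$. By (6) and Weyl's inequality, at least $\frac{L+1}{2L}n$ of its eigenvalues are at least $\alpha/2+\gamma/L>0$. Moreover, $\|B\|\le3\alpha/2+3\gamma$, so these eigenvalues are also at least $\|B\|/(3L)$. In particular,

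$$\operatorname{tr}\operatorname{polar}(B)\ge\frac n{2L}.\tag{8}$$

The spare factor of 2 will cover Newton–Schulz iterations.

Let $u_t=\sigma\operatorname{tr}(W_t)/(2n)$. We claim that

$$u_t\ge\frac{\eta t}{4L}\quad\Longrightarrow\quad\sigma G_t\in\mathcal K,\ \text{ with }\gamma>0\text{ if }u_t<1.\tag{9}$$

Assume the premise, and abbreviate $u=u_t$, $\pi=\pi_{W_t}$ and $p=p_t$. Since $\|W_t\|\le\eta t$, the logit of $c$ is $\sigma s_cu+\xi_c$, where

$$|\xi_c|\le2\kappa\eta t\le8\kappa Lu\le u/4.$$

Let $(c^+,c^-)=(a,b)$ if $\sigma=1$, and $(b,a)$ otherwise. The logit of $c^+$ exceeds every other logit by at least $u/2$, and that of $c^-$ by at least $u$. Hence

$$1-\pi(c^+)\le Me^{-u/2},\qquad\pi(c^+)-\pi(c^-)\ge\frac{1-e^{-u}}M\ge\frac{\min\{u,1\}}{2M}.\tag{10}$$

For any distribution $p'$, we have

$$2n\sigma G(p')=\alpha(p')I+\kappa\sigma\operatorname{Cov}_{p'}(r_x,E),\qquad\alpha(p')=(1-V_{p'})\big(p'(c^+)-p'(c^-)\big).$$

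*Case $u\ge1$.* By (10) and $\delta\le1/(4M)$, we have $\alpha(p)\ge(1-V_p)/(4M)$. Also,

$$\|\operatorname{Cov}_p(r_x,E)\|\le4\,\mathbb E_p|r_x-V_p|\le8(1-V_p).$$

Since $\kappa\le1/(64M)$, the term $\kappa\sigma\operatorname{Cov}_p(r_x,E)$ has norm at most $\alpha(p)/2$. Thus $\sigma G(p)\in\mathcal K$.

*Case $u<1$.* All logits have magnitude at most $5u/4<5/4$. Hence $1-V_\pi\ge\pi(o)\ge e^{-5/2}/M$, and (10) gives $\alpha(\pi)\ge u/(25M^2)$. Under the uniform distribution, the covariance of $r_x$ and $E$ is $H(x)/M$. By (3) and (4),

$$\kappa\,\|\operatorname{Cov}_\pi(r_x,E)-H(x)/M\|\le15\kappa u=\frac u{50L}\le\frac{\alpha(\pi)}2.$$

Finally, $\|2n\Phi(c)\|\le2$. Replacing $\pi$ by $p$ therefore changes $2n\sigma G$ in norm by at most

$$6\delta\le\frac1{6750M^5}\le\frac\kappa{ML}.$$

Thus $2n\sigma G(p)\in\mathcal K$, with $\alpha=\alpha(\pi)$ and $\gamma=\kappa/M$. This proves (9).

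**Convergence.** We have $u_0=0$. Suppose that $u_s\ge\eta s/(4L)$ for all $s\le t$. By (9), every $\sigma G_s$ lies in $\mathcal K$, and $\sigma G_0$ has $\gamma>0$. Since $\beta>0$, the matrix $\sigma B_t$ also lies in $\mathcal K$ with $\gamma>0$. The polar map is odd, so (8) gives $u_{t+1}\ge u_t+\eta/(4L)$. By induction and (10),

$$1-\pi_{W_t}(c^+)\le Me^{-\eta t/(8L)}\le Me^{-\eta t/(24M^2)}.$$

The completion $c^+$ is accepted and has oracle label $f(x)$, which gives the stated bound.

**Extension to Newton–Schulz iterations.** The iteration $X\mapsto(3X-XX^\top X)/2$ starts at $B/\|B\|_F$. On symmetric matrices, it applies the odd map $s\mapsto s(3-s^2)/2$ to each eigenvalue, and this map preserves $[-1,1]$. It multiplies $s\in[0,1/2]$ by at least $11/8$. For $s\in[1/2,1]$, it multiplies $1-s$ by at most $5/8$.

The eigenvalues identified before (8) start at or above $1/(3L\sqrt n)$. After $O(\log(nL))=O(M\log M)$ iterations, they are at least $1-1/(2L)$. The trace is then at least

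$$n\Big[\frac{L+1}{2L}\Big(1-\frac1{2L}\Big)-\frac{L-1}{2L}\Big]\ge\frac n{2L}.$$

The argument above used only this bound, oddness and $\|D_t\|\le1$. □

## B Full proof of Proposition 2

We first construct the matrices and then the policy.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_1$ such that, for all large $m$, some $n'\le2^{(1+\varepsilon)m/2}$ has the following property. For every $\sigma:\{0,1\}^m\to\{\pm1\}$, there are symmetric integer $n'\times n'$ matrices $H_0,\dots,H_m$ with $\operatorname{poly}(m)$-bit entries such that*

$$\sigma(x)\operatorname{sig}\Big(H_0+\sum_iy_iH_i\Big)\ge\frac{n'}{m^{C_1}}$$

*whenever $x\in\{0,1\}^m$, $y\in\mathbb R^m$ and $\|y-x\|_\infty\le m^{-C_1}$.*

*Proof.* Let $\lambda=\lceil(8/\varepsilon)\log_2m\rceil$ and $h=2^\lambda\le2m^{8/\varepsilon}$. Let $s=2k-1$ be the smallest odd integer that is at least $m/\lambda$. Then $k\le m/(2\lambda)+3/2$, and $k\le s\le m$ for large $m$.

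Pad $x$ with zeros, split it into $s$ blocks of $\lambda$ bits, and read each block as a binary number. This defines a linear map $w:\mathbb R^m\to\mathbb R^s$. It sends $\{0,1\}^m$ injectively into $\{0,\dots,h-1\}^s$ and satisfies $\|w(y)-w(x)\|_\infty\le h\|y-x\|_\infty$.

**A polynomial with stable signs.** For the odd integer $\nu=6hs+1$, put

$$F(t)=\left(\frac{\sin(\nu\arcsin(t/h))}{\nu t/h}\right)^2.$$

Since $\sin\nu\theta$ is an odd polynomial of degree $\nu$ in $\sin\theta$, the function $F$ is a polynomial of degree $12hs$. For $0<|t|\le h$, it satisfies $0\le F(t)\le1/(36s^2t^2)$. If $|t|\le1/(14s)$, then $\theta=\arcsin(t/h)$ satisfies $|\nu\theta|\le\pi/4$, so $F(t)\ge(\sin(\nu\theta)/(\nu\theta))^2\ge1/2$. Define

$$P_0(z)=\sum_{x'\in\{0,1\}^m}\sigma(x')\prod_{l=1}^sF\big(z_l-w_l(x')\big).$$

Suppose $\|z-w(x)\|_\infty\le1/(14s)$. In each coordinate, $F(z_l-w_l(x))\ge1/2$, whereas

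$$\sum_{\substack{0\le j<h\\ j\ne w_l(x)}}F(z_l-j)\le\frac2{36s^2}\sum_{i\ge1}\frac1{(i-1/2)^2}=\frac{\pi^2}{36s^2}.$$

Relative to the term $x'=x$, all other terms together have magnitude at most

$$\big(1+\pi^2/(18s^2)\big)^s-1\le e^{\pi^2/18}-1<1.$$

Hence $\sigma(x)P_0(z)>0$.

Multiply $P_0$ by $(\nu h^{\nu-1})^{2s}$ to clear denominators, and homogenize it to degree $\Delta=12hs^2$ using one more variable. We obtain an integer form $P$ in $2k$ variables. With $v(y)=(1,w(y))$, it satisfies

$$\sigma(x)P(v(y))>0\quad\text{whenever }\|y-x\|_\infty\le\frac1{14hs}.\tag{11}$$

**Evaluation by commutators.** On $\mathbb R[\zeta_1,\dots,\zeta_k]$, let $X_j$ be multiplication by $\zeta_j$ and let $X_{k+j}=\partial/\partial\zeta_j$. For $v\in\mathbb R^{2k}$, set

$$Z_v=\sum_{j=1}^k(v_jX_{k+j}-v_{k+j}X_j).$$

The product rule gives $[Z_v,X_i]=v_i\,\mathrm{Id}$ for all $i\le2k$.

Let $A=P(X_1,\dots,X_{2k})$, with the factors of each monomial in a fixed order. Apply the derivation $[Z_v,\cdot\,]$ to $A$ exactly $\Delta$ times. A factor that is hit twice vanishes. In each monomial, only the $\Delta!$ terms that hit every factor once remain. Therefore

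$$\sum_{j=0}^{\Delta}(-1)^j\binom\Delta jZ_v^{\Delta-j}AZ_v^{\,j}=\Delta!\,P(v)\,\mathrm{Id}.\tag{12}$$

Let $\rho=2\Delta k$. The spaces of polynomials of degree at most $\rho$ and at most $\rho+2\Delta$ have dimensions $n_0$ and $n_1$, where

$$\frac{n_1}{n_0}=\prod_{i=1}^k\frac{\rho+2\Delta+i}{\rho+i}\le(1+1/k)^k\le3.$$

From now on, represent $Z_v$ and $A$ as $n_1\times n_1$ matrices in the monomial basis, discarding output monomials of degree above $\rho+2\Delta$. Each term of (12) raises degrees by at most $2\Delta$, also at intermediate stages. Nothing is therefore discarded on inputs of degree at most $\rho$, and (12) remains valid on them. Let $\iota\in\mathbb R^{n_1\times n_0}$ be the inclusion of these inputs.

**Linearization.** Let $J$ be the shift $e_j\mapsto e_{j+1}$ on the basis $e_0,\dots,e_\Delta$, with $Je_\Delta=0$. Put

$$\Lambda=I-J\otimes Z_{v(y)},\qquad\Gamma=\operatorname{diag}\Big((-1)^j\tbinom\Delta j\Big)_{j=0}^{\Delta}\otimes A,$$

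$$Y=\begin{pmatrix}\Lambda&-\Gamma\\0&\Lambda\end{pmatrix},\qquad F_1=\begin{pmatrix}e_\Delta\otimes\iota\\0\end{pmatrix},\qquad F_2=\begin{pmatrix}0\\e_0\otimes\iota\end{pmatrix}.$$

We have $\Lambda^{-1}=\sum_{j=0}^\Delta J^j\otimes Z_{v(y)}^j$, and the upper right block of $Y^{-1}$ is $\Lambda^{-1}\Gamma\Lambda^{-1}$. By (12),

$$F_1^\top Y^{-1}F_2=\Delta!\,P(v(y))\,I_{n_0}.$$

The symmetric matrix

$$H(y)=\begin{pmatrix}0&Y&F_2\\Y^\top&0&-F_1\\F_2^\top&-F_1^\top&0\end{pmatrix}$$

is affine in $y$. Its leading two-by-two block is invertible and has signature zero. The Schur complement of that block is

$$F_1^\top Y^{-1}F_2+(F_1^\top Y^{-1}F_2)^\top=2\,\Delta!\,P(v(y))\,I_{n_0}.$$

By Sylvester's law of inertia, $\operatorname{sig}H(y)=\sigma(x)n_0$ throughout the neighborhood in (11).

**Size.** The matrix has side length $n'=4(\Delta+1)n_1+n_0\le13(\Delta+1)n_0$. Both $13(\Delta+1)$ and $14hs$ are at most $m^{C_1}$ for a suitable $C_1$. For large $m$,

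$$n_1\le(5\Delta k)^k\le(hm^4)^{m/(2\lambda)+3/2}\le2^{m/2+\varepsilon m/4}\,m^{O(1/\varepsilon)},$$

and so $n'\le2^{(1+\varepsilon)m/2}$.

The absolute coefficients of $P$ sum to at most $2^mh^{O(\Delta)}$. Each entry of $A$ is at most this sum times $(\rho+3\Delta)^\Delta$. All entries of $H_0,\dots,H_m$ are therefore integers with $\operatorname{poly}(m)$ bits. □

**The policy.** Let $m=M-3$, so that $n'\le n$. We pad all matrices with zeros to size $n\times n$. Write $\delta_0=M^{-C}$, where $C=C_1+2$.

Choose a set $Q_1$ of $\lfloor|Q|/10\rfloor$ prompts, and an arbitrary table $f_q:\{0,1\}^m\to\{0,1\}$ for each $q\in Q_1$. Apply Lemma 1 to $\sigma_q=2f_q-1$, form the matrices $E_c^{(q)}$ as in (7), and set $\Phi(c,q)=\kappa E_c^{(q)}$. Here $\kappa>0$ is small enough that $|\Phi(c,q)|_1\le\delta_0/\tau$ for all of the finitely many possible tables.

On every other prompt, give $a$ the feature $I_{n'}/n'$, give $b$ its negative, and give the remaining completions the feature zero. The oracle accepts only $a$. Up to known scale factors, all features have integer entries with $\operatorname{polylog}(d)$ bits.

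**Training on one table entry.** For $q\in Q_1$ and $x\in\{0,1\}^m$, consider the verifier that equals $r_x$ on $q$ and accepts everything on the other prompts. By (1), only $q$ contributes to the gradient. For $t\le T$, its logits have magnitude at most $\delta_0$. By (3), the distribution $p=p_t(\cdot\mid q)$ is within $2\delta_0$ of uniform in $\ell_1$.

Each weight $g_c=p(c)(r_x(c)-V_p)$ is then within $4\delta_0$ of its value under the uniform distribution. By (7),

$$\sum_cg_cE_c^{(q)}=y_0H_0+\sum_{i=1}^my_iH_i,\qquad y_0=\frac{g_a+g_b}2-g_o,\quad y_i=g_i-g_o.$$

Under the uniform distribution, $y_0=1/M$ and $y_i=x_i/M$. For large $m$, it follows that

$$y_0\ge\frac1{2M},\qquad|y_i-x_iy_0|\le16\delta_0\le m^{-C_1}y_0.$$

Positivity of $y_0$ and the inequalities $|y_i-x_iy_0|\le m^{-C_1}y_0$ are preserved under positive combinations. Thus every $B_t$ with $t<T$ is a positive multiple of a matrix covered by Lemma 1, and

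$$\sigma_q(x)\operatorname{tr}(W_T)/n'\ge\tau m^{-C_1}\ge\ln(10M).$$

On each prompt outside $Q_1$, the final policy therefore puts mass at least $9/10$ on $a$ if $f_q(x)=1$, and on $b$ otherwise. These prompts make up at least nine tenths of $Q$. Hence $|U_T-f_q(x)|\le1/5$ on every $\delta$-run.

**Counting bits.** A correct prediction reveals $f_q(x)$. Applying (2) to independent uniform tables gives

$$S\ge\frac{\lfloor|Q|/10\rfloor\,2^m}{13}\ge\frac{|Q|\,d^{1/(1+\varepsilon)}}{520}\ge|Q|M\,d^{1-\varepsilon}$$

for large $d$, since $1/(1+\varepsilon)>1-\varepsilon$ and $M=O(\log d)$. □

## C Full proof of Proposition 3

**Reduction to logits.** Let $\mathbf g=(g_0,\dots,g_{T-1})$ be any sequence in the unit $\ell_1$ ball of $\mathbb R^N$. Feed the gradients $\sum_{c,q}g_s(c,q)\Phi(c,q)$ to the optimizer, and let $z_t(\mathbf g)\in\mathbb R^N$ be the resulting logits. It suffices to encode functions $\hat z_t$, depending only on $g_0,\dots,g_{t-1}$, such that

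$$\|\hat z_t(\mathbf g)-z_t(\mathbf g)\|_\infty\le\delta\quad\text{for all }\mathbf g\text{ and }t\le T.\tag{13}$$

The decoder then recursively sets $p_t=\operatorname{softmax}(\hat z_t)$ on each prompt and $g_t=g_{p_t}$. By (3), these policies define a $\delta$-run. The accuracy of $p_T$ is within $\delta/2\le1/4$ of that run's $U_T$. Storing the oracle takes $N$ further bits.

**SGD.** Here $z_t=\eta\sum_{s<t}Kg_s$, where $K$ is the Gram matrix of the features. An entrywise approximation of $K$ within $\delta/\tau$ gives (13). One option is to round $K$, using $\widetilde O(N^2)$ bits.

Alternatively, the Johnson–Lindenstrauss lemma maps $N$ vectors of norm at most 1 into dimension $O(\tau^2\delta^{-2}\log(N+1))$, preserving all inner products within $\delta/(2\tau)$. Rounding the images uses $\widetilde O(N\tau^2/\delta^2)$ bits.

**One coordinate of Adam.** For scalar gradients $\gamma_0,\dots,\gamma_t$, write $\hat m_t=\sum_sa_s\gamma_s$ and $\hat v_t=\sum_sb_s\gamma_s^2$. Both weight sequences sum to 1, with $a_s\le\beta_1^{t-s}$ and $b_s\ge(1-\beta_2)\beta_2^{t-s}$. By Cauchy–Schwarz,

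$$|\hat m_t|\le R\sqrt{\hat v_t},\qquad R=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$

Both $\hat m_t$ and $\sqrt{\hat v_t}$ are 1-Lipschitz in the supremum norm of the gradient sequence. The direction $\hat m_t/(\sqrt{\hat v_t}+\epsilon_A)$ is therefore bounded by $R$ and is $(1+R)/\epsilon_A$-Lipschitz.

Each entry of $W_t$ is thus a function $\psi_t$ of its own past gradients, with $|\psi_t|\le R\tau$ and Lipschitz constant at most

$$\Lambda=(1+R)\,\tau\max\{1,1/\epsilon_A\}.$$

**Sampling coordinates.** Let $\phi_j\in\mathbb R^N$ collect the $j$-th entries of all features, and let $w_j=\|\phi_j\|_\infty$. Boundedness gives $w_j\le1$ and $\sum_jw_j\le N$. The logits are

$$z_t(\mathbf g)=\sum_{j=1}^d\phi_j\,\psi_t\big(\langle g_0,\phi_j\rangle,\dots,\langle g_{t-1},\phi_j\rangle\big).$$

Draw index $j$ with probability $w_j/N$ and multiply its summand by $N/w_j$. With the remaining probability, return zero. Let $\hat z_t$ average $k$ independent draws, using the same indices for every $t$ and $\mathbf g$.

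Each draw is unbiased. Its entry for completion $c$ is bounded by $NR\tau$ and has second moment at most

$$NR^2\tau^2\sum_{j:\,w_j>0}\phi_j(c)^2/w_j\le NR^2\tau^2.$$

For fixed $c,t,\mathbf g$, Bernstein's inequality bounds the probability of an error above $\delta/4$ by $2\exp(-\Omega(k\delta^2/(NR^2\tau^2)))$.

Both $z_t$ and $\hat z_t$ are $N\Lambda$-Lipschitz from the norm $\max_s\|g_s\|_1$ to the supremum norm. The set of sequences has a net of radius $\delta/(4N\Lambda)$ with at most $(12N\Lambda/\delta)^{NT}$ points. A union bound shows that, for $k=\widetilde O(N^2T\tau^2/\delta^2)$, some choice of indices has error at most $\delta/4$ on the net. Its error is then at most $3\delta/4$ everywhere.

For each chosen index, store $\phi_j$ and $\phi_j/w_j$, with entries rounded toward zero to precision $\delta/(8N\Lambda)$. This changes $\hat z_t$ by at most $\delta/4$, so (13) holds. The total size is $\widetilde O(Nk)=\widetilde O(N^3T\tau^2/\delta^2)$ bits. □
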